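\documentclass[technote,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wo}{\mathbf{w}^{\circ}}

\begin{document}

\title{Sharp Smoothness and Stability Bounds for Learning with Kernel Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This brief studies neural networks with kernel activation functions (KAFs), in which each neuron learns its own nonlinearity. For bounded parameters, depth $Q$, size $H$ and inverse bandwidth $\gamma\ge H^{-2}$, Cirillo et al.\ showed that the loss has Lipschitz constant $L=\mathcal{O}((\gamma H^4)^{Q-1})$ and smoothness constant $\beta=\mathcal{O}((\gamma H^4)^{2Q-2})$. We remove the restriction on $\gamma$ and find the exact orders of $L$, $\beta$ and the weak convexity constant $\rho$, jointly in the width, the bandwidth and the dictionary, for a class of kernels that includes the Gaussian. At fixed bandwidth and dictionary spacing, the exponents of $H$ in $L$ and $\beta$ fall from $4Q-4$ and $8Q-8$ to $Q-3/2$ and $2Q-3$. We then prove a finite-sample lower bound on the uniform stability of stochastic gradient descent (SGD) for wide, deep KAF networks. It matches the upper bound obtained from $L$ and $\rho$, up to constants in the prefactor and in the exponent.
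\end{abstract}

\begin{IEEEkeywords}
Kernel activation functions, uniform stability, weak convexity, lower bounds, stochastic gradient descent.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:int}

Large neural networks (NNs) often generalize well even though they could memorize their training data. Algorithmic stability \cite{bousquet2002} explains this through the training procedure: if no single example has much effect on the output, then training and test errors are close. Hardt et al.\ \cite{hardt2016} bounded the stability of stochastic gradient descent (SGD) in terms of the Lipschitz constant $L$ and the smoothness constant $\beta$ of the loss. Richards and Rabbat \cite{richards2021} showed, for gradient descent with small steps, that the most negative eigenvalue of the Hessian can take the place of $\beta$; see also \cite{kuzborskij2021}. Lower bounds are known for specially designed non-convex losses \cite{charles2018,zhang2021}.

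To use these results one must compute the constants for a given architecture. For fixed activations and entrywise bounded weights, Herrera et al.\ \cite{herrera2020} gave layerwise upper bounds and explicit lower bounds. Their recursion and example agree on the order in the width of the Lipschitz constant of a scalar-output network, but leave a polynomial gap for its gradient. Liu et al.\ \cite{liu2020} showed that, near a random initialization, the Hessian of a wide network is of smaller order than its gradient.

When the activations are learned, the constants also depend on the basis used to represent them. For two-layer Kolmogorov--Arnold networks, Wang et al.\ \cite{wang2026} obtained stability and risk bounds near initialization, treating the basis as fixed. For kernel activation functions (KAFs) \cite{scardapane2019}, the only analysis of this kind that we know is by Cirillo et al.\ \cite{cirillo2019}, who followed the outline of \cite{eisenach2016}. Their main theorem gives
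\begin{equation}
L\in\mathcal{O}\big(\sqrt{Q}(\gamma H^4)^{Q-1}\big),\qquad
\beta\in\mathcal{O}\big(Q(\gamma H^4)^{2(Q-1)}\big)
\label{eq:old}
\end{equation}
for the Gaussian kernel, provided that $\gamma H^2\ge1$ and that the radius of the dictionary is at most linear in its size. Here $Q$ is the depth, $\gamma$ is the inverse bandwidth, and $H$ bounds the widths and the dictionary size. They left other kernels to future work.

\subsubsection*{Contributions of the paper}
Theorem \ref{thm:main} replaces \eqref{eq:old} with matching upper and lower bounds, valid for every $\gamma>0$ and for a class of kernels. The relevant measure of the dictionary size turns out to be the number $N$ of kernels that overlap at a point. The theorem also gives the exact order of the weak convexity constant $\rho$, which is smaller than $\beta$ by a factor of order at least $HN$. Theorem \ref{thm:stab} shows that these constants describe the actual worst-case behavior of SGD on deep KAF networks. With $n$ examples and step sizes summing to $\tau$, its uniform stability has order $(HN/n)(e^{\Theta(\rho\tau)}-1)$ over an explicit range of $\tau$.

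\subsubsection*{Organization of the paper}
Sections \ref{sec:prel} and \ref{sec:kaf} present the stability framework and the model. The results are stated in Section \ref{sec:gen} and proved in Sections \ref{sec:proof} and \ref{sec:proofstab}. Section \ref{sec:concl} discusses their scope.

\section{Preliminaries}
\label{sec:prel}

Let $l(\vc w;\vc x,y)\in[0,l_{\max}]$ be a loss that is twice continuously differentiable in $\vc w$ on a compact convex set $\Omega$ with non-empty interior. Unmarked norms are Euclidean for vectors and spectral for matrices.

\begin{definition}
With suprema over $\vc w\in\Omega$ and all examples, set
\[
L\triangleq\sup\|\nabla l\|,\qquad \beta\triangleq\sup\|\nabla^2l\|,\qquad
\rho\triangleq\sup\max\{0,-\lambda_{\min}(\nabla^2l)\}.
\]
These are the best Lipschitz, smoothness and weak convexity constants of $l$ on $\Omega$.
\end{definition}

Given a training set $S$ of $n$ examples and a fixed $\vc w_1\in\Omega$, SGD computes
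\[
\vc w_{t+1}=\Pi_\Omega\big(\vc w_t-\mu_t\nabla l(\vc w_t;\vc x_{i(t)},y_{i(t)})\big),\qquad t=1,\ldots,T,
\]
and returns $\mathcal A(S)=\vc w_{T+1}$. The indices $i(t)$ are independent and uniform, and the Euclidean projection $\Pi_\Omega$ enforces the bounds on the parameters. We write $\tau\triangleq\sum_t\mu_t$ and $\bar\mu\triangleq\max_t\mu_t$.

\begin{definition}
The uniform stability of SGD is
\[
\varepsilon\triangleq\sup\mathbb E\big[l(\mathcal A(S);\vc x,y)-l(\mathcal A(S');\vc x,y)\big],
\]
where the supremum is over all examples $(\vc x,y)$ and all $S,S'$ that differ in one position.
\end{definition}

The expected difference between the training and test risks is at most $\varepsilon$ in absolute value \cite{hardt2016}. For steps $\mu_t\le c_0/t$, the bound of \cite{hardt2016} used in \cite{cirillo2019} grows as $T^{c_0\beta/(1+c_0\beta)}/n$. We use the following variant, which combines the arguments of \cite{hardt2016} and \cite{richards2021}. We do not claim it as new.

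\begin{proposition}
\label{prop:up}
Let $\rho>0$, let $t_0\ge0$ be an integer, and suppose that $\mu_t\le2/\beta$ for $t>t_0$. Then
\begin{equation}
\varepsilon\le\frac{t_0\,l_{\max}}{n}+\frac{2L^2}{n\rho}\Big(e^{\rho\sum_{t>t_0}\mu_t}-1\Big).
\label{eq:up}
\end{equation}
\end{proposition}

\begin{proof}
Run SGD on $S$ and $S'$ with the same indices. Let $\vc d_t$ be the difference of the iterates, and let $B_t$ indicate that step $t$ selects the differing example. For $t>t_0$, the Jacobian of $\vc w\mapsto\vc w-\mu_t\nabla l$ has eigenvalues in $[-1,1+\mu_t\rho]$. Since $\Pi_\Omega$ is non-expansive,
\begin{equation}
\|\vc d_{t+1}\|\le(1+\mu_t\rho)\|\vc d_t\|+2L\mu_tB_t.
\label{eq:rec}
\end{equation}
The event $B_1=\cdots=B_{t_0}=0$ has probability at least $1-t_0/n$, is independent of the later indices, and implies $\vc d_{t_0+1}=0$. Conditionally on it, \eqref{eq:rec} gives $\mathbb E\|\vc d_{T+1}\|\le\frac{2L}{n\rho}(\prod_{t>t_0}(1+\mu_t\rho)-1)$. Bound the difference of the losses by $L\|\vc d_{T+1}\|$ on this event and by $l_{\max}$ otherwise.
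\end{proof}

\section{Kernel activation functions}
\label{sec:kaf}

A dictionary consists of $D\ge2$ equispaced points $d_k=-R+(k-1)\Delta$, $k=1,\ldots,D$, where $R>0$ and $\Delta=2R/(D-1)$. We put
\[
s\triangleq\sqrt\gamma,\qquad \phi_k(g)\triangleq\kappa\big(s(g-d_k)\big),\qquad \phi\triangleq(\phi_1,\ldots,\phi_D).
\]
The profile $\kappa$ may be any even $C^3$ function such that
\begin{equation}
\kappa(0)>0>\kappa''(0),\qquad \sup_u\,(1+u^2)|\kappa^{(p)}(u)|<\infty\quad(p=0,1,2,3).
\label{eq:kernel}
\end{equation}
The Gaussian kernel of \cite{scardapane2019,cirillo2019} is $\kappa(u)=e^{-u^2}$. Other examples are $1/(1+u^2)$ and $1/\cosh u$.

\begin{definition}
The KAF \cite{scardapane2019} of neuron $j$ in layer $i$ is $a_{ij}(g)=\ip{\boldsymbol\alpha_{ij}}{\phi(g)}$, where the mixing coefficients $\boldsymbol\alpha_{ij}\in\mathbb R^D$ are trained.
\end{definition}

A \emph{Kafnet} with $Q\ge2$ layers of widths $H_1,\ldots,H_Q$ maps an input $\vc A_0=\vc x\in\mathbb R^m$ to
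\[
\vc G_i=\vc W_i\vc A_{i-1}+\vc b_i\quad(i\le Q),\qquad A_{ij}=a_{ij}(G_{ij})\quad(i<Q).
\]
Its output is $\vc p=\mathrm{softmax}(\vc G_Q)$, with $H_Q\ge2$ classes, and the loss is $l=-\log p_y$. The vector $\vc w$ contains all weights, biases and mixing coefficients.

\section{Generalization properties of Kafnets}
\label{sec:gen}

We state both results here and prove them in the next two sections. As in \cite{cirillo2019}, let $H\triangleq\max\{H_1,\ldots,H_Q,D\}$. Define
\begin{equation}
N\triangleq\min\Big\{D,\,1+\frac1{s\Delta}\Big\},\qquad
\Gamma\triangleq1+sHN,\qquad
M\triangleq\sqrt N+sN\min\{1,s(1+R)\}.
\label{eq:NGM}
\end{equation}
Thus $N$ counts the overlapping kernels. The proof will show that $\Gamma$ is the gain of an inner layer and $M$ is the sensitivity of the first layer.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ hide positive constants that depend only on $Q$, $m$, $\kappa$ and the bounds $a,W,b,\alpha$ below. They never depend on $H,D,R,\gamma$ or on the training schedule. Where we assume $\gamma\ge\gamma_0$, they may also depend on $\gamma_0$. Comparisons with \eqref{eq:old}, whose notation also refers to $H$ and $\gamma$, are made at fixed depth.

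\begin{theorem}[Sharp smoothness of Kafnets]
\label{thm:main}
Fix $a,W,b,\alpha>0$, and let the inputs and the set $\Omega$ be specified by:
\begin{enumerate}
\item $|x_h|\le a$ for all $h$;
\item $|W_{ijh}|\le W$ and $|b_{ij}|\le b$ for all $i,j,h$;
\item $|\alpha_{ijk}|\le\alpha$ for all $i,j,k$.
\end{enumerate}
Then, for every $\gamma>0$ and $R>0$, we have $l_{\max}\lesssim HN$ and
\begin{align}
L&\lesssim\sqrt H\,\big(N+M\Gamma^{Q-2}\big),\label{eq:L}\\
\beta&\lesssim H\big(N+M\Gamma^{Q-2}\big)^2,\label{eq:beta}\\
\rho&\lesssim\begin{cases}\gamma N+M,&Q=2,\\
\gamma NH^2M^2\Gamma^{2Q-6}+M\Gamma^{Q-2},&Q\ge3.\end{cases}\label{eq:rho}
\end{align}
Suppose in addition that:
\begin{enumerate}
\setcounter{enumi}{3}
\item $H_1=\cdots=H_{Q-1}=H\ge8$ and $\Delta\le b$.
\end{enumerate}
Then \eqref{eq:L}--\eqref{eq:rho} hold with $\asymp$ in place of $\lesssim$, again for every $\gamma>0$, and $\rho\lesssim\beta/(HN)$.
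\end{theorem}

Conditions (1)--(3) are those of \cite{cirillo2019}. The requirement $\Delta\le b$ is a form of their assumption $R\in\mathcal O(D)$. It ensures that the first layer can reach the dictionary, and we need it only for the lower bounds.

The condition $\gamma H^2\ge1$ is unnecessary. When it does hold, $N\le H$ gives $\Gamma\le2sH^2$ and $\sqrt HM\le2sH^2$, so that
\[
L\lesssim H^{3/2}+(\gamma H^4)^{(Q-1)/2},\qquad \beta\lesssim H^3+(\gamma H^4)^{Q-1}.
\]
For $Q\ge3$, our bounds are therefore at most of the order of the square roots of those in \eqref{eq:old}. For $Q=2$ they gain at least factors $\sqrt H$ and $H$.

The formulas simplify when $\gamma\ge\gamma_0$ for some fixed $\gamma_0>0$. In that case $M\asymp sN$ and $\Gamma\asymp sHN$, and conditions (1)--(4) give
\begin{equation}
L\asymp\frac{(\sqrt\gamma HN)^{Q-1}}{\sqrt H},\qquad
\beta\asymp L^2,\qquad \rho\asymp\frac{L^2}{HN}.
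\label{eq:simple}
\end{equation}
For fixed $\gamma$ and $\Delta$, these orders are $H^{Q-3/2}$, $H^{2Q-3}$ and $H^{2Q-4}$, whatever the value of $D\le H$.

For steps $\mu_t\le c_0/t$ and large $T$, take $t_0=\lceil T^{c_0\rho/(1+c_0\rho)}\rceil$ in \eqref{eq:up}. In the setting of \eqref{eq:simple} this yields $\varepsilon\lesssim HN\,T^{c_0\rho/(1+c_0\rho)}/n$. At fixed $\gamma$ and $\Delta$, the constant that controls the exponent thus has order $H^{2Q-4}$, in place of the $H^{8Q-8}$ supplied by \eqref{eq:old}.

Sharp constants do not by themselves make a stability bound sharp, since SGD might never meet large gradients and negative curvature in the same direction. The next theorem shows that it can.

\begin{theorem}[Sharp stability of Kafnets]
\label{thm:stab}
Assume conditions (1)--(4), $Q\ge3$, $H_Q=2$ and $\gamma\ge\gamma_0>0$. There are constants $c,C,H_\star>0$, depending only on $Q,m,\kappa,a,W,b,\alpha,\gamma_0$, such that the following holds for $H\ge H_\star$. There is a point $\wo\in\Omega$ such that, for all $n$, $T$ and step sizes $\mu_t\le2/\beta$ with
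\begin{equation}
\rho\tau\le c\sqrt H,\qquad \rho\Big(\bar\mu+\frac\tau n\Big)e^{2\rho\tau}\le\frac{c}{\sqrt{HN}},
\label{eq:range}
\end{equation}
SGD started at $\wo$ satisfies
\begin{equation}
c\,\frac{HN}{n}\big(e^{c\rho\tau}-1\big)\le\varepsilon\le C\,\frac{HN}{n}\big(e^{\rho\tau}-1\big).
\label{eq:two}
\end{equation}
The upper bound holds for every initial point and does not require \eqref{eq:range}.
\end{theorem}

For large $H$ and $n\ge HN$, condition \eqref{eq:range} holds for every schedule with $\bar\mu\le2/\beta$ and $\rho\tau\le\frac18\log(HN)$. For instance, with $\mu_t=1/\beta$ we have $\rho\tau\asymp T/(HN)$. The worst-case stability then has order $T/n$ for $T\lesssim HN$, after which it grows exponentially in $T/(HN)$ up to $T$ of order $HN\log(HN)$.

Some restriction on $\tau$ is unavoidable. Put $n'=\min\{n,T\}$. Since $\varepsilon\le l_{\max}n'/n$, the lower bound must fail once $\rho\tau$ exceeds a large multiple of $\log(1+n')$. For constant steps, large $H$ and $HN\le n'\le e^{c\sqrt H}$, condition \eqref{eq:range} covers all $\rho\tau\le\frac18\log n'$. In that case it gives the whole possible range up to a constant factor.

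\section{Proof of the main theorem}
\label{sec:proof}

\subsection{Notation and outline of the proof}

Dots denote derivatives at $u=0$ along a line $\vc w+u\vc v$, where $\vc w\in\Omega$ and $\|\vc v\|=1$. Each block of $\vc v$, such as $\dot{\vc W}_i$, has Frobenius norm at most one. If $\vc e_y$ is the $y$th coordinate vector, then
\begin{equation}
\dot l=\ip{\vc p-\vc e_y}{\dot{\vc G}_Q},\qquad
\ddot l=\mathrm{Var}_{j\sim\vc p}(\dot G_{Qj})+\ip{\vc p-\vc e_y}{\ddot{\vc G}_Q}.
\label{eq:loss}
\end{equation}
The variance is non-negative, so it contributes to $\beta$ but cannot increase $\rho$. We first estimate a single KAF. We then propagate the estimates through the layers, and finally construct networks that attain them.

\subsection{Estimates for a single activation}

\begin{lemma}
\label{lem:up}
For all $g$ and $p=0,1,2,3$,
\[
\|\phi^{(p)}(g)\|_1\lesssim s^pN,\qquad \|\phi^{(p)}(g)\|\lesssim s^p\sqrt N.
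\]
If $|g|\le mWa+b$, then also $\|\phi'(g)\|_1\lesssim sN\min\{1,s(1+R)\}$.
\end{lemma}

\begin{proof}
Comparison with an integral gives
\[
\sum_k\frac1{1+s^2(g-d_k)^2}\le\min\Big\{D,\,2+\frac\pi{s\Delta}\Big\}\lesssim N.
\]
With \eqref{eq:kernel}, this proves the first bound. The second follows from $\|\cdot\|^2\le\|\cdot\|_\infty\|\cdot\|_1$. For the last claim we may assume $s(1+R)<1$. Then $N\ge D/2$, and $|\kappa'(u)|\lesssim|u|$ gives $|\phi_k'(g)|\lesssim\gamma(1+R)$ for each $k$.
\end{proof}

\begin{lemma}
\label{lem:low}
Let $\Delta\le b$ and $X\ge b$. There are points $g_0\in[0,b/2]$ and $g_X\in[0,3X/4]$, and KAFs $\chi$ and $\sigma_X$ with coefficients in $[-\alpha/2,\alpha/2]$, such that
\begin{gather}
\|\phi(g_0)\|\gtrsim\sqrt N,\qquad|\chi(g_0)|\gtrsim N,\qquad\chi'(g_0)=0,\qquad\chi''(g_0)\gtrsim\gamma N,\label{eq:chi}\\
\sigma_X'(g_X)\gtrsim sN\min\{1,s(R+X)\}.\label{eq:sigma}
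\end{gather}
The point $g_0$, the function $\chi$ and the implicit constants do not depend on $X$.
\end{lemma}

\begin{proof}
Choose a constant $u_0>0$ such that $\kappa\gtrsim1$ and $-\kappa''\gtrsim1$ on $[-2u_0,2u_0]$. On this interval $|\kappa'(u)|\gtrsim|u|$. Let $\delta=u_0/s$, and let $g_0\in\{0,\Delta/2\}$ be the smallest non-negative dictionary element.

The elements within distance $\min\{\delta,R-g_0\}$ of $g_0$ are placed symmetrically about $g_0$. There are at least $\min\{1+\lfloor\delta/\Delta\rfloor,D-1\}\gtrsim N$ of them. Let $\chi$ have coefficient $-\alpha/2$ on these elements and zero on the others. This gives \eqref{eq:chi}.

Next let $g_X=g_0+\min\{\delta,X/4\}$, and let $\sigma_X$ have coefficients $(\alpha/2)\operatorname{sign}\phi_k'(g_X)$. The elements in $[g_0-\delta,g_0]$ are $g_0-j\Delta$ for $0\le j<\nu$, where $\nu\ge\min\{D/2,1+\lfloor\delta/\Delta\rfloor\}\gtrsim N$. They all lie within $2\delta$ of $g_X$. Summing over them gives
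\[
\sigma_X'(g_X)\gtrsim\gamma N\big(\min\{\delta,X/4\}+(\nu-1)\Delta\big).
\]
If $\delta\le2X$, the first term in the bracket is at least $\delta/8$. Otherwise it equals $X/4$, and $\Delta<\delta/2$, so $(\nu-1)\Delta\ge\min\{R,\delta/2\}$. In both cases the bracket is $\gtrsim\min\{\delta,R+X\}$, which proves \eqref{eq:sigma}.
\end{proof}

\subsection{Upper bounds}

Put $J_1=1$ and $Z_1=0$, and for $i\ge2$ define
\[
J_i=HM\Gamma^{i-2},\qquad Y_i=\sqrt H\,(N+M\Gamma^{i-2}),\qquad Z_i=\gamma NJ_{i-1}^2+M\Gamma^{i-2}.
\]
The right-hand sides of \eqref{eq:L}--\eqref{eq:rho} are $Y_Q$, $Y_Q^2$ and $Z_Q$.

For the first derivatives we use a norm recursion, as in \cite{herrera2020}. We have
\[
\dot{\vc G}_i=\vc W_i\dot{\vc A}_{i-1}+\vc f_i,\qquad
\dot A_{ij}=a_{ij}'(G_{ij})\dot G_{ij}+\ip{\dot{\boldsymbol\alpha}_{ij}}{\phi(G_{ij})},
\]
where $\vc f_i\triangleq\dot{\vc W}_i\vc A_{i-1}+\dot{\vc b}_i$. In the first layer, $\|\dot{\vc G}_1\|\lesssim1$ and $|G_{1j}|\le mWa+b$, so Lemma \ref{lem:up} gives $\|\dot{\vc A}_1\|\lesssim M$. For $i\ge2$, the same lemma and $N\le H$ give
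\[
\|\vc f_i\|\lesssim\sqrt HN\le HM,\qquad \|\dot{\vc A}_i\|\lesssim sN\|\dot{\vc G}_i\|+\sqrt N.
\]
Moreover $\|\vc W_i\|\le WH$, and each row of $\vc W_i$ has norm at most $W\sqrt H$. By induction,
\begin{equation}
\|\dot{\vc G}_i\|\lesssim J_i,\qquad\|\dot{\vc A}_i\|\lesssim M\Gamma^{i-1},\qquad\|\dot{\vc G}_{i+1}\|_\infty\lesssim Y_{i+1}\qquad(1\le i<Q).
\label{eq:first}
\end{equation}

The second derivatives satisfy $\ddot{\vc G}_1=0$ and
\begin{align}
\ddot A_{ij}&=a_{ij}''(G_{ij})\dot G_{ij}^2+a_{ij}'(G_{ij})\ddot G_{ij}+2\ip{\dot{\boldsymbol\alpha}_{ij}}{\phi'(G_{ij})}\dot G_{ij},\label{eq:Add}\\
\ddot{\vc G}_{i+1}&=\vc W_{i+1}\ddot{\vc A}_i+2\dot{\vc W}_{i+1}\dot{\vc A}_i.\label{eq:Gdd}
\end{align}
We claim that
\begin{equation}
\|\ddot{\vc G}_i\|_\infty\lesssim Z_i\qquad(1\le i\le Q).
\label{eq:second}
\end{equation}
Assume this for some $i<Q$. Sum the absolute values in \eqref{eq:Add} over $j$, using the Cauchy--Schwarz inequality for the last term. Then \eqref{eq:Gdd} gives
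\begin{equation}
\|\ddot{\vc G}_{i+1}\|_\infty\le W\|\ddot{\vc A}_i\|_1+2\|\dot{\vc A}_i\|
\lesssim\gamma NJ_i^2+\big[\Gamma Z_i+s\sqrt NJ_i+M\Gamma^{i-1}\big].
\label{eq:step}
\end{equation}
Here $s\sqrt NJ_i\le1+\gamma NJ_i^2\le Z_{i+1}$. To get $\Gamma Z_i\le2Z_{i+1}$ for $i\ge2$, it suffices to have $\Gamma J_{i-1}^2\le2J_i^2$. This is clear for $i\ge3$. For $i=2$ it follows from $sN\le M^2$, which holds because $M\ge sN\ge1$ if $s\ge1$, and $M^2\ge N$ otherwise. This proves \eqref{eq:second}.

Since $\|\vc p-\vc e_y\|_1\le2$, equation \eqref{eq:loss} now gives $L\lesssim Y_Q$, $\rho\lesssim Z_Q$ and $\beta\lesssim Y_Q^2+Z_Q$. We also have
\begin{equation}
Z_Q\le\frac{2Y_Q^2}{HN}=\frac{2(N+I)^2}{N},\qquad\text{where } I\triangleq M\Gamma^{Q-2}.
\label{eq:gap}
\end{equation}
Indeed, $I\le(N+I)^2/N$. The other term of $Z_Q$ is $\gamma NJ_{Q-1}^2$. It is at most $I^2/N$ if $Q\ge3$ or $s\ge1$, and at most $N$ in the remaining case. Hence \eqref{eq:L}--\eqref{eq:rho} hold. Finally, $0\le l\le\log H_Q+2\|\vc G_Q\|_\infty\lesssim HN$.

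\subsection{Matching lower bounds}
\label{sec:lower}

Assume condition (4) and take $\vc x=0$. Parameters that we do not specify are zero. Large weights tend to move the pre-activations away from the dictionary, where all derivatives are small. We prevent this by pairing neurons so that their values cancel while their derivatives add. A similar pairing is used for symmetric initialization in \cite{chizat2019}.

Let $q=2\lfloor H/8\rfloor$, so that $H/8\le q\le H/4$. Divide each hidden layer into $q$ \emph{positive}, $q$ \emph{negative} and $H-2q$ \emph{spare} neurons. A spare neuron has no incoming weights, bias $g_0$ and activation $\chi$. Through its bias and its weights from the spare neurons, a neuron of the next layer can receive any constant offset in $[-X,X]$, where
\[
X=b+HW|\chi(g_0)|/2\gtrsim HN.
\]
We call layer $i$ \emph{mirrored} if, along the line $\vc w+u\vc v$, its positive neurons all output $\psi_i(u)$ and its negative neurons all output $\psi_i(-u)$, for some function $\psi_i$.

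\emph{The first layer.} It can be mirrored in two ways, each with a unit direction $\vc v$. The signs below refer to the positive and negative neurons.
\begin{itemize}
\item[(A)] Use the bias $g_b$ and the activation $\sigma_b$ given by Lemma \ref{lem:low} with $X=b$. Move the biases by $\pm u/\sqrt{2q}$. Then $\psi_1'(0)=\sigma_b'(g_b)/\sqrt{2q}$.
\item[(B)] Use the bias $g_0$. Move the mixing coefficients by $\pm u\,\phi(g_0)/(\sqrt{2q}\,\|\phi(g_0)\|)$. Then $\psi_1'(0)=\|\phi(g_0)\|/\sqrt{2q}$.
\end{itemize}
By Lemma \ref{lem:low}, one of the two gives $\psi_1'(0)\gtrsim M/\sqrt H$.

\emph{The later layers.} Suppose that layer $i-1$ is mirrored. Weighting its positive neurons by $W/2$ and its negative neurons by $-W/2$ produces the odd function
\[
\xi_i(u)=\frac{qW}2\big(\psi_{i-1}(u)-\psi_{i-1}(-u)\big).
\]
The opposite weights produce $-\xi_i(u)$. For $i<Q$, give the positive and negative neurons of layer $i$ the pre-activations $g_X\pm\xi_i(u)$ and the activation $\sigma_X$. Then layer $i$ is mirrored, and $\psi_i'(0)=qW\sigma_X'(g_X)\psi_{i-1}'(0)$. If $sHN\ge1$, then \eqref{eq:sigma} gives $qW\sigma_X'(g_X)\gtrsim\Gamma$, and therefore
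\begin{equation}
\psi_i'(0)\gtrsim M\Gamma^{i-1}/\sqrt H,\qquad \xi_{i+1}'(0)\gtrsim\sqrt HM\Gamma^{i-1}\qquad(1\le i<Q).
\label{eq:gain}
\end{equation}

\emph{The output.} Given an affine function $z$ of the last hidden layer, assign the logit $z$ to $C_+=\lfloor H_Q/2\rfloor$ classes, including $y$. Assign the logit $-z$ to the other $C_-$ classes. The loss is then
\[
\Lambda(z)=\log(C_++C_-e^{-2z}),\qquad\text{with }\Lambda'(0)\le-1,\quad\Lambda''(0)\ge8/9.
\]
We now attain each term of \eqref{eq:L}--\eqref{eq:rho}. In (i)--(iii) we assume $sHN\ge1$.

(i) Take $z=\xi_Q(u)$. As $\xi_Q$ is odd, $\dot l=\Lambda'(0)\xi_Q'(0)$ and $\ddot l=\Lambda''(0)\xi_Q'(0)^2$. Thus $L\gtrsim\sqrt HM\Gamma^{Q-2}$ and $\beta\gtrsim HM^2\Gamma^{2Q-4}$.

(ii) Replace the non-spare neurons of layer $Q-1$ by groups of $q/2$, $q/2$ and $q$ neurons, all with activation $\chi$. Give these groups the pre-activations $g_0+\xi$, $g_0-\xi$ and $g_0$, respectively. Here $\xi=\xi_{Q-1}(u)$ if $Q\ge3$. If $Q=2$, take $\xi=u/\sqrt q$, which corresponds to a unit direction in the biases. Weights $\pm W/2$ then produce
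\begin{equation}
z=\frac{qW}4\big(\chi(g_0+\xi)+\chi(g_0-\xi)-2\chi(g_0)\big).
\label{eq:fold}
\end{equation}
At $u=0$ we have $z=\dot z=0$. Hence
\[
\rho\ge-\ddot l\ge\ddot z=\frac{qW}2\chi''(g_0)\,\xi'(0)^2\gtrsim\gamma NJ_{Q-1}^2.
\]

(iii) Keep layer $Q-1$ mirrored, and set $\vc W_Q=0$, $\vc b_Q=0$ and $y=1$. Let the unit direction $\vc v'$ move the first row of $\vc W_Q$ by $\pm1/\sqrt{2q}$ on the positive and negative neurons. Along $(\vc v+\vc v')/\sqrt2$, the only non-zero logit is
\[
G_{Q1}=\frac{u\sqrt q}2\Big(\psi_{Q-1}\big(u/\sqrt2\big)-\psi_{Q-1}\big(-u/\sqrt2\big)\Big).
\]
Its first derivative at zero vanishes, and its second equals $\sqrt{2q}\,\psi_{Q-1}'(0)$. Since $p_1\le1/2$, equations \eqref{eq:loss} and \eqref{eq:gain} give $\rho\gtrsim M\Gamma^{Q-2}$.

(iv) For any $\gamma$, construction (B) can be placed directly in layer $Q-1$, with zero incoming weights. The argument of (iii) then gives $\rho\gtrsim\sqrt N$.

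(v) For any $\gamma$, make all neurons of layer $Q-1$ spare, so that $\|\vc A_{Q-1}\|\gtrsim\sqrt HN$. Choose $\vc W_Q$ so that the first two logits equal $HW|\chi(g_0)|\gtrsim H$ and the others vanish. As $H_Q\le H$, we have $1\lesssim p_1\le1/2$. Take $y=1$ and move the first row of $\vc W_Q$ in the direction of $\vc A_{Q-1}$. Then $|\dot l|=(1-p_1)\|\vc A_{Q-1}\|$ and $\ddot l=p_1(1-p_1)\|\vc A_{Q-1}\|^2$. Thus $L\gtrsim\sqrt HN$ and $\beta\gtrsim HN^2$.

If $sHN\ge1$, then (i)--(iii) and (v) give all the lower bounds. If $sHN<1$, then $\Gamma<2$, $M\le2\sqrt N$ and $\gamma NJ_{Q-1}^2\lesssim1$. In this case $Y_Q\asymp\sqrt HN$ and $Z_Q\asymp\sqrt N$, so (iv) and (v) suffice. The relation $\rho\lesssim\beta/(HN)$ now follows from \eqref{eq:gap}. This proves Theorem \ref{thm:main}.\hfill$\square$

\section{Proof of the stability theorem}
\label{sec:proofstab}

The upper bound in \eqref{eq:two} follows from \eqref{eq:up} with $t_0=0$ and from \eqref{eq:simple}. For the lower bound we construct two examples. Near $\wo$, the first has a small gradient and one direction of strong negative curvature. The second has a gradient of order $L$ in that direction.

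Throughout, $H$ exceeds a sufficiently large constant. Put $K=Y_{Q-1}$ and $r=1/(sK)$. Since $\gamma\ge\gamma_0$ and $Q\ge3$, we have $J_{Q-1}\asymp\Gamma^{Q-2}$, $K\asymp\Gamma^{Q-2}/\sqrt H$ and $K\ge\sqrt HN$. Theorem \ref{thm:main} then gives
\begin{equation}
\rho\asymp\gamma NHK^2,\qquad Z_{Q-1}\asymp\frac{\rho}{\Gamma^2},\qquad
\rho r\asymp\Gamma K\asymp L,\qquad\rho r^2\asymp HN,\qquad r\lesssim H^{-1/2}.
\label{eq:scales}
\end{equation}
Let $z(\vc w;\vc x)=(G_{Q1}-G_{Q2})/2$ and $\Lambda(z)=\log(1+e^{-2z})$. The loss is $\Lambda(z)$ for $y=1$ and $\Lambda(-z)$ for $y=2$. We have $\Lambda'(0)=-1$, $|\Lambda'|\le2$ and $0\le\Lambda''\le1$. By \eqref{eq:first}, \eqref{eq:second} and Theorem \ref{thm:main}, $\|\nabla z\|\lesssim L$ and $\|\nabla^2z\|\lesssim\rho$ on $\Omega$.

\subsection{The initial point}

Let $\wo$ be the network of case (ii) in Section \ref{sec:lower}, with first layer (A) and two changes. First, use $g_b$ and $\sigma_b$ in all mirrored layers, and supply every offset by a bias. The spare neurons then have no outgoing weights, and \eqref{eq:gain} still holds because $\gamma\ge\gamma_0$. Second, give the positive and negative neurons of the first layer the weights $\pm W/2$ on $x_1$.

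Every coordinate of $\wo$ is at most $3/4$ of its bound in absolute value. The ball of radius $r$ about $\wo$ therefore lies in the interior of $\Omega$. Let $\vc v_1$ be the unit direction in (A), and write $z_0(\vc w)=z(\vc w;0)$. For the input $\vc x=0$, define
\[
\Xi(\vc w)=\frac W2\Big(\sum_{j\text{ positive}}A_{Q-2,j}-\sum_{j\text{ negative}}A_{Q-2,j}\Big),\qquad
\vc v_0=\frac{\nabla\Xi(\wo)}{\|\nabla\Xi(\wo)\|}.
\]
By \eqref{eq:first}, $\|\nabla\Xi(\wo)\|\lesssim K$. By \eqref{eq:gain}, $\ip{\nabla\Xi(\wo)}{\vc v_1}=\xi_{Q-1}'(0)\gtrsim K$. Hence $\|\nabla\Xi(\wo)\|\asymp K$ and $\ip{\vc v_0}{\vc v_1}\gtrsim1$.

\begin{lemma}
\label{lem:saddle}
We have $z_0(\wo)=0$ and $\|\nabla z_0(\wo)\|\lesssim\sqrt{\rho/H}$. Moreover, there is $\rho_0\asymp\rho$ such that, for $0\le\eta\le1$ and $\|\vc w-\wo\|\le\eta r$,
\[
\|\nabla^2z_0(\vc w)-\rho_0\vc v_0\vc v_0^{\top}\|\lesssim\rho\,(\eta+H^{-1/2}).
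\]
\end{lemma}

\begin{proof}
Write $\omega_j=(W_{Q1j}-W_{Q2j})/2$, and omit the layer index $Q-1$ from $a_j$, $G_j$, $\boldsymbol\alpha_j$ and $\vc f$. Equation \eqref{eq:fold} gives $z_0(\wo)=0$. At $\wo$, every neuron of layer $Q-1$ has slope $\chi'(g_0)=0$. Consequently
\[
|\dot z_0|\lesssim1+\|\vc A_{Q-1}\|+\sum_j|\ip{\dot{\boldsymbol\alpha}_j}{\phi(g_0)}|\lesssim\sqrt HN\le K\lesssim\sqrt{\rho/H}.
\]

Now fix a unit direction and put $P(\vc w)=\sum_j\omega_ja_j''(G_j)\dot G_j^2$. The other terms of $\ddot z_0$ are bounded by the bracket in \eqref{eq:step} with $i=Q-1$. Thus, on $\Omega$,
\[
|\ddot z_0-P|\lesssim\Gamma Z_{Q-1}+sN\Gamma^{Q-2}\lesssim\rho/\Gamma\lesssim\rho/H.
\]

The three factors $\omega_j$, $a_j''(G_j)$ and $\dot G_j$ are $\mathcal O(1)$, $\mathcal O(\gamma N)$ and $\mathcal O(K)$ on $\Omega$. Between $\wo$ and $\vc w$, the first changes by at most $\eta r\lesssim\eta$. By Lemma \ref{lem:up} and \eqref{eq:first}, the second changes by $\mathcal O((\gamma N+s^3NK)\eta r)=\mathcal O(\gamma N\eta)$. By \eqref{eq:second}, the Hessian of $G_j$ has norm $\mathcal O(Z_{Q-1})$, so the third changes by $\mathcal O(Z_{Q-1}\eta r)=\mathcal O(K\eta)$. Summing over the $H$ neurons gives $|P(\vc w)-P(\wo)|\lesssim\rho\eta$.

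At $\wo$ we have $\dot G_j=\pm\dot\Xi+f_j$ in the two groups of size $q/2$, where $\omega_j=W/2$. For all other neurons $\dot G_j=f_j$. Since $|\dot\Xi|\lesssim K$ and $\|\vc f\|\lesssim\sqrt HN\le K$,
\[
P(\wo)=\frac{qW}2\chi''(g_0)\,\dot\Xi^2+\mathcal O\big(\gamma N\sqrt HK^2\big).
\]
The error is $\mathcal O(\rho/\sqrt H)$. The claim follows with $\rho_0=\frac{qW}2\chi''(g_0)\|\nabla\Xi(\wo)\|^2$.
\end{proof}

\subsection{The two examples}

The first example is $(0,1)$, with loss $l_0=\Lambda(z_0)$. The second is $(\vc x_*,2)$, where
\[
\vc x_*=\Big(\frac{2\eta r}{W\sqrt{2q}},0,\ldots,0\Big)
\]
for a small constant $\eta\in(0,1]$. This input satisfies condition (1) for large $H$. Write $z_*=z(\cdot\,;\vc x_*)$ and $l_*=\Lambda(-z_*)$.

Feeding $\vc x_*$ to $\wo$ gives the same pre-activations as feeding $0$ to $\wo+\eta r\vc v_1$. The derivatives along any direction that leaves $\vc W_1$ fixed also agree. The direction $\vc v_0$ is of this kind, since $\Xi$ does not depend on $\vc W_1$. Taylor's formula, Lemma \ref{lem:saddle} and \eqref{eq:scales} therefore give constants $c_1,C_1>0$ with
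\begin{align*}
\ip{\nabla z_*(\wo)}{\vc v_0}&\ge L\big(c_1\eta-C_1\eta^2-C_1H^{-1/2}\big),\\
z_*(\wo)&\ge HN\big(c_1\eta^2-C_1\eta^3-C_1H^{-1/2}\big).
\end{align*}
Fix $\eta\le c_1/(2C_1)$ and put $\vc h=-2\nabla z_*(\wo)$. For large $H$ we obtain $z_*(\wo)\gtrsim HN$ and $\|\vc h\|\asymp L$. Furthermore, the unit vectors $\vc u_1=-\vc v_0$ and $\vc u_2=\vc h/\|\vc h\|$ satisfy $\ip{\vc u_1}{\vc u_2}\ge c_*$ for a constant $c_*\in(0,1]$.

Let $\mathcal B$ be the closed ball about $\wo$ of radius $r_0=\theta/\sqrt\rho$, where $0<\theta\le1$. Since $r_0/r\lesssim H^{-1/2}$, Lemma \ref{lem:saddle} shows that on $\mathcal B$
\begin{equation}
\nabla^2z_0=\rho_0\vc u_1\vc u_1^\top+\mathcal O(\rho/\sqrt H),\qquad
\|\nabla z_0\|\lesssim(\theta+H^{-1/2})\sqrt\rho,\qquad|z_0|\lesssim\theta.
\label{eq:ball}
\end{equation}
On $\mathcal B$, the value of $z_*$ changes by $\mathcal O(Lr_0)=\mathcal O(\sqrt{HN})$, so it remains $\gtrsim HN$. Its gradient changes by $\mathcal O(\sqrt\rho)=\mathcal O(L/\sqrt H)$. Now use the identities
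\[
\nabla^2l_0=\Lambda'(z_0)\nabla^2z_0+\Lambda''(z_0)\nabla z_0\nabla z_0^\top,\qquad
\nabla l_*=\frac{2\nabla z_*}{1+e^{-2z_*}}.
\]
Fixing a small constant $\theta$ and then taking $H$ large, we obtain, throughout $\mathcal B$,
\begin{equation}
\|\nabla^2l_0+\rho_0\vc u_1\vc u_1^\top\|\le\frac{c_*^2\rho_0}{16},\qquad
\|\nabla l_*+\vc h\|+\|\nabla l_0\|\le\frac{c_*\|\vc h\|}8.
\label{eq:approx}
\end{equation}

\subsection{Divergence of the two runs}

Let $S$ consist of $n$ copies of the first example, and obtain $S'$ by replacing one copy with the second example. Run SGD from $\wo$ on both sets with the same indices. Denote the iterates by $\vc w_t$ and $\vc w_t'$, put $\vc d_t=\vc w_t'-\vc w_t$, and let $B_t$ be as in \eqref{eq:rec}.

\emph{The first run stays near $\wo$.} Let $\mathcal T$ exchange the positive and negative neurons in layers $1,\ldots,Q-2$, exchange the two groups of size $q/2$ in layer $Q-1$, and negate $\vc W_1$. This is an orthogonal involution of the parameter space. It preserves $\Omega$ and $z_0$, fixes $\wo$, and changes the sign of $\Xi$. Hence it fixes every $\vc w_t$ and maps $\vc u_1$ to $-\vc u_1$, which implies $\ip{\vc w_t-\wo}{\vc u_1}=0$.

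While $\vc w_t\in\mathcal B$, the first estimate in \eqref{eq:ball} therefore gives
\[
\|\nabla l_0(\vc w_t)\|\lesssim\|\nabla z_0(\wo)\|+\rho r_0/\sqrt H\lesssim\sqrt{\rho/H}.
\]
The total distance traveled is $\mathcal O(\tau\sqrt{\rho/H})$. If $c$ in \eqref{eq:range} is small enough, induction gives $\|\vc w_t-\wo\|\le r_0/2$ for all $t\le T+1$.

\emph{The second run moves away from the first.} By \eqref{eq:rec}, for all $t$,
\[
\|\vc d_t\|\le V\triangleq2Le^{\rho\tau}\sum_{j=1}^T\mu_jB_j.
\]
Suppose that $V\le r_0/2$. Both runs then remain in $\mathcal B$, which is interior to $\Omega$, so the projection is never active. By \eqref{eq:approx},
\[
\vc d_{t+1}=\vc d_t+\mu_t\rho_0\ip{\vc u_1}{\vc d_t}\vc u_1+\mu_tB_t\|\vc h\|\vc u_2+\mu_t\boldsymbol\zeta_t,\qquad
\|\boldsymbol\zeta_t\|\le\frac{c_*^2\rho_0}{16}\|\vc d_t\|+\frac{c_*}8B_t\|\vc h\|.
\]
We show by induction that
\begin{equation}
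\vc d_t=\lambda_t\vc u_1+\lambda_t'\vc u_2+\vc r_t,\qquad\lambda_t,\lambda_t'\ge0,\qquad\|\vc r_t\|\le c_*\nu_t/4,
\label{eq:cone}
\end{equation}
where $\nu_t=\lambda_t+\lambda_t'$. At $t=1$, take all three components to be zero. Note that \eqref{eq:cone} implies
\[
\|\vc d_t\|\le2\nu_t,\qquad\ip{\vc u_1}{\vc d_t}\ge c_*\nu_t/2,\qquad\ip{\vc u_2}{\vc d_t}\ge c_*\nu_t/2.
\]
For the inductive step, add $\mu_t\rho_0\ip{\vc u_1}{\vc d_t}$ to $\lambda_t$, add $\mu_tB_t\|\vc h\|$ to $\lambda_t'$, and add $\mu_t\boldsymbol\zeta_t$ to $\vc r_t$. The displayed inequalities give $\mu_t\|\boldsymbol\zeta_t\|\le c_*(\nu_{t+1}-\nu_t)/4$, so \eqref{eq:cone} is preserved. They also give
\[
\nu_{t+1}\ge(1+\mu_t\rho_1)\nu_t+\mu_tB_t\|\vc h\|,\qquad\rho_1\triangleq\min\{c_*\rho_0/2,\rho\}\asymp\rho.
\]

Let $F=l_*(\vc w_{T+1})-l_*(\vc w_{T+1}')$. Integrating \eqref{eq:approx} along the segment between the two outputs yields
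\[
F\ge\|\vc h\|\Big(\ip{\vc u_2}{\vc d_{T+1}}-\frac{c_*}8\|\vc d_{T+1}\|\Big)\ge\frac{c_*}4\|\vc h\|\,\nu_{T+1}\ge U,
\]
where
\[
U\triangleq\frac{c_*}4\|\vc h\|^2\sum_{t=1}^T\mu_tB_t\prod_{j=t+1}^T(1+\mu_j\rho_1).
\]

\emph{Taking expectations.} We have proved $F\ge U$ when $V\le r_0/2$. On every outcome, $F\ge-LV$ and $U\lesssim LV$. Since $V\le2V^2/r_0$ when $V>r_0/2$, there is a constant $C_2$ such that, on every outcome,
\[
F\ge U-C_2LV^2/r_0.
\]
The $B_t$ are independent with mean $1/n$. Also $\mu_t\rho_1\le2$, and $1+x\ge e^{x/2}$ on $[0,2]$. Telescoping the sum in $U$ gives
\[
\mathbb EU=\frac{c_*\|\vc h\|^2}{4n\rho_1}\Big(\prod_t(1+\mu_t\rho_1)-1\Big)
\gtrsim\frac{L^2}{n\rho}\big(e^{\rho_1\tau/2}-1\big)\gtrsim\frac{L^2\tau}n.
\]
On the other hand, $\mathbb E(\sum_t\mu_tB_t)^2\le(\tau/n)(\bar\mu+\tau/n)$ and $L/r_0\asymp\rho\sqrt{HN}$. Hence
\[
\frac{L\,\mathbb EV^2}{r_0}\lesssim\frac{L^2\tau}n\cdot\sqrt{HN}\,\rho\Big(\bar\mu+\frac\tau n\Big)e^{2\rho\tau}.
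\]
If $c$ in \eqref{eq:range} is small enough, it follows that $\varepsilon\ge\mathbb EF\ge\mathbb EU/2$. As $L^2/\rho\asymp HN$ and $\rho_1\asymp\rho$, this is the lower bound in \eqref{eq:two}.\hfill$\square$

\section{Conclusions and discussion}
\label{sec:concl}

We have determined the Lipschitz, smoothness and weak convexity constants of Kafnets at every bandwidth, up to factors that do not depend on the width, the bandwidth or the dictionary. No lower threshold on $\gamma$ is needed for stability. If $\gamma\Delta^2$ is bounded away from zero, then $N$ is bounded, so the dictionary size $D\le H$ contributes no additional factor. For wide binary Kafnets with at least two hidden layers and $\gamma\ge\gamma_0$, the resulting stability bound is attained by SGD itself, up to the constants in \eqref{eq:two}.

These results concern the worst case at fixed depth. Theorem \ref{thm:stab} uses a particular initial point, and it bounds uniform stability from below, not the expected generalization error. Random initialization or assumptions on the data may allow better guarantees, as they do for the two-layer models of \cite{kuzborskij2021,wang2026}. The sharp dependence on $\gamma$ and $N$ in that setting remains to be determined.

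\begin{thebibliography}{13}

\bibitem{bousquet2002}
O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol.~2, pp.~499--526, 2002.

\bibitem{hardt2016}
M.~Hardt, B.~Recht, and Y.~Singer, ``Train faster, generalize better: Stability of stochastic gradient descent,'' in \emph{Proc. ICML}, 2016.

\bibitem{richards2021}
D.~Richards and M.~Rabbat, ``Learning with gradient descent and weakly convex losses,'' arXiv:2101.04968, 2021.

\bibitem{kuzborskij2021}
D.~Richards and I.~Kuzborskij, ``Stability \& generalisation of gradient descent for shallow neural networks without the neural tangent kernel,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{charles2018}
Z.~Charles and D.~Papailiopoulos, ``Stability and generalization of learning algorithms that converge to global optima,'' arXiv:1710.08402, 2017.

\bibitem{zhang2021}
Y.~Zhang, W.~Zhang, S.~Bald, V.~Pingali, C.~Chen, and M.~Goswami, ``Stability of SGD: Tightness analysis and improved bounds,'' arXiv:2102.05274, 2021.

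\bibitem{herrera2020}
C.~Herrera, F.~Krach, and J.~Teichmann, ``Local Lipschitz bounds of deep neural networks,'' arXiv:2004.13135, 2020.

\bibitem{liu2020}
C.~Liu, L.~Zhu, and M.~Belkin, ``On the linearity of large non-linear models: When and why the tangent kernel is constant,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{wang2026}
P.~Wang, J.~Zhou, P.~Liznerski, Y.~Lei, and M.~Kloft, ``Learning theory of mini-batch SGD for two-layer Kolmogorov--Arnold networks,'' arXiv:2612.39443, 2026.

\bibitem{scardapane2019}
S.~Scardapane, S.~Van~Vaerenbergh, S.~Totaro, and A.~Uncini, ``Kafnets: Kernel-based non-parametric activation functions for neural networks,'' \emph{Neural Networks}, vol.~110, pp.~19--32, 2019.

\bibitem{cirillo2019}
M.~Cirillo, S.~Scardapane, S.~Van~Vaerenbergh, and A.~Uncini, ``On the stability and generalization of learning with kernel activation functions,'' arXiv:1903.11990, 2019.

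\bibitem{eisenach2016}
C.~Eisenach, Z.~Wang, and H.~Liu, ``Nonparametrically learning activation functions in deep neural nets,'' preprint, 2016.

\bibitem{chizat2019}
L.~Chizat, E.~Oyallon, and F.~Bach, ``On lazy training in differentiable programming,'' in \emph{Proc. NeurIPS}, 2019.

\end{thebibliography}

\end{document}
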